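\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hf}{\frac{1}{2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tuning-Free Sampling via an Online-to-Sampling Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that regret bounds for online linear optimization are also error bounds for log-concave sampling. If some online learner, in any norm, has regret at most $R(u)$ against each comparator $u$, then a single trajectory making $T$ stochastic subgradient queries samples the target $\pi$ with Kullback--Leibler error at most $5\int R\,\dd\pi/T$, plus a lower-order term. Learners that adapt their geometry to the observed gradients transfer as well, at an additional cost of $(\log M)/n$ for $n$ particles and $M$ possible geometries. Adapting the step size has no such cost: the classical bound for the subgradient method holds for every history-dependent rule, provided that the Gaussian noise of the Langevin algorithm is replaced by Laplace noise. We prove that no other symmetric noise with a density has this property. As applications, we obtain a finite-particle guarantee for a variant of the \textsc{Fuse} schedule, a guarantee for an AdaGrad sampler, and a coin betting sampler that competes with the best diagonal preconditioner. None of the results requires smoothness.
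\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Much of Bayesian computation comes down to drawing samples from a density
\[
\pi(x)\propto e^{-U(x)},\qquad x\in\X\subseteq\R^d,
\]
using stochastic gradients of $U$. When $U$ is convex, this is a geodesically convex optimization problem: one minimizes $\KL(\cdot\|\pi)$ over the Wasserstein space. The unadjusted Langevin algorithm (ULA) is a splitting scheme for that problem \citep{wib18}. Started at $x_{\hf}=0$, it reads
\begin{equation}\label{eq:ula}
x_t=x_{t-\hf}+\sqrt{2\eta}\,z_t,\qquad x_{t+\hf}=x_t-\eta g_t,
\end{equation}
where $z_t$ is standard Gaussian and $g_t$ is a stochastic subgradient at $x_t$.

Its performance depends on the step size $\eta$. If $\bar\mu_T$ is the law of a uniformly chosen iterate, the analysis of \citet{dmm19} gives
\begin{equation}\label{eq:dmm}
\KL(\bar\mu_T\|\pi)\le\frac1T\bigg[\int\frac{\|u\|^2}{2\eta}\,\dd\pi(u)+\frac\eta2\sum_{t=1}^T\E\|g_t\|^2\bigg],
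\end{equation}
and the best $\eta$ involves the unknown target and the future gradients.

The bracket in \eqref{eq:dmm} is the regret bound of online gradient descent, averaged over a comparator $u\sim\pi$. Many methods attain nearly the best value of such a bound without tuning. In stochastic optimization, every regret bound can be used directly, through the online-to-batch conversion \citep{ccg04}. In sampling, methods have been imported one at a time, and the theory is incomplete. The coin betting samplers of \citet{sn23} have no convergence rate. The \textsc{Fuse} schedule of \citet{sn25} nearly optimizes \eqref{eq:dmm}, but their proof concerns an ideal step size computed from the exact laws of the iterates. They leave the finite-particle case open.

The difficulty is that relative entropy is a function of the law, while an implementable rule is a function of the trajectory. Once the step size is correlated with the position, the law no longer evolves by a heat flow, and the proof of \eqref{eq:dmm} does not apply. We overcome this difficulty and obtain a counterpart of the online-to-batch conversion for sampling.

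\subsection{Contributions}
We prove the following results for log-concave targets.
\begin{itemize}
\item \emph{Every online learner yields a sampler} (Theorem~\ref{thm:universal}). Let $\|\cdot\|_\circ$ be any norm, scaled so that the stochastic gradients have dual norm at most one. If some learner has regret at most $R(u)$ after $T$ rounds, then there is a single-particle sampler, making $T$ queries, with
\begin{equation}\label{eq:headline}
\boxed{\ \KL(\bar\mu_T\|\pi)\le\frac5T\int\Big[R(u)+2\|u\|_\circ\log(1+\|u\|_\circ)+3\Big]\dd\pi(u).\ }
\end{equation}
\item \emph{The geometry may be learned during the run} (Theorem~\ref{thm: geometry}). The regret bound of adaptive follow-the-regularized-leader transfers with constant one. If $n$ particles share a regularizer, chosen among $M$ candidates by any history-dependent rule, the additional error is $(\log M)/n$.
\item \emph{Every step size rule is admissible} (Theorem~\ref{thm:steps}). Multiply the noise variance in \eqref{eq:ula} by an independent standard exponential variable. Then, for all history-dependent step sizes and all $\rho>0$, the step-weighted law $\bar\mu^\eta$ of the iterates satisfies
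\begin{equation}\label{eq:shor}
\boxed{\ \KL(\bar\mu^\eta\|\pi)\le\frac{\rho^2+\E\sum_t\eta_t^2\|g_t\|^2}{2\,\E\sum_t\eta_t}-\log\pi(\|x\|\le\rho).\ }
\end{equation}
One particle suffices, and the adaptation need not diminish. This property characterizes the noise: it fails for the Gaussian and for every other symmetric law with a density (Theorem~\ref{thm:unique}).
\item We derive guarantees for samplers based on \textsc{Fuse}, AdaGrad and coin betting (Corollaries~\ref{cor:fuse}--\ref{cor:coin}). The last needs neither a step size nor a distance estimate, and makes no assumption that the iterates stay bounded.
\end{itemize}

\subsection{Related Work}
The results draw on online learning and on the convex analysis of Langevin algorithms. We discuss the two in turn.

\subsubsection{Adaptive and Parameter-Free Online Learning}
Our examples come from AdaGrad \citep{dhs11}, coin betting \citep{op16} and distance over gradients \citep{ihc23}. The potential in Section~\ref{sec:coin} mixes over learning rates as in \citet{kve15}, and uses the hyperbolic cosine of the norm as in \citet{pin94}. Potentials are extracted from achievable regret bounds by \citet{sst11}, \citet{rss12} and \citet{frs18}. We use their backward induction, with an extra averaging step that lets the learner play the gradient of the potential. The gradient half of the proof of Theorem~\ref{thm:steps} is related to the observation that gradient descent has low regret against proximal maps \citep{cai25}.

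\subsubsection{Sampling as Optimization}
\emph{Deterministic parameters.} Besides \citet{dmm19} and \citet{sn25}, the closest work is that of \citet{ac21}. They extend \eqref{eq:dmm} to a fixed mirror map and a tuned step size. Their algorithm alternates a gradient step with an exactly simulated driftless diffusion, and we use the same diffusion. Lemma~\ref{lem:transport} is a form of the transport argument of \citet{ce02}. Exponential time steps were used by \citet{jl00} for exit problems. For light-tailed gradient noise and known Euclidean problem constants, \citet{ccdr26} obtain a better dependence on the accuracy than \eqref{eq:dmm}. We do not improve on their rates in that regime.

\emph{Random parameters.} Classical adaptive MCMC theory relies on diminishing adaptation \citep{rr07}. \citet{lem07} proves asymptotic weak convergence of weighted Euler schemes with random steps. More recently, \citet{sah26} bound the Fisher information for a particular gradient-dependent step size under generalized smoothness, and \citet{fal26} study time-inhomogeneous preconditioning. Preconditioners computed from past gradients are used in practice \citep{li16}. We know of no earlier dimension-free relative entropy bound for arbitrary history-dependent rules. Paying for adaptivity with the entropy of the choice is an idea from adaptive data analysis \citep{rz16}.

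\subsection{Paper Organization}
Section~\ref{sec:prelim} collects background, and Section~\ref{sec:scheme} defines the samplers. Section~\ref{sec:main} contains the main results, which Section~\ref{sec:algs} applies to three learners. Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation}
The set $\X\subseteq\R^d$ is open and convex, and contains the origin. We write $\|\cdot\|$ for the Euclidean norm and $\Phi^*$ for the convex conjugate of $\Phi$. We identify absolutely continuous measures with their densities. The letter $K$ always denotes a compact convex subset of $\X$ with nonempty interior. We set
\[
\pi_K=\pi(\,\cdot\mid K),\qquad\varepsilon_K=-\log\pi(K),
\]
and write $\varepsilon_\rho$ when $K$ is the centered ball of radius $\rho$. A log-concave probability density is bounded. Under it, every seminorm has exponential tails at the scale of its mean, so its moments of fixed order are comparable up to universal constants \citep{bor74}.

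\subsection{Monotone Transport}\label{sec:ot}
The distributional Hessian of a finite convex function $\Lambda$ is a matrix-valued measure. We write $\nabla^2\Lambda$ for the density of its absolutely continuous part. It equals the Alexandrov Hessian almost everywhere, and it is the almost everywhere limit of the Hessians of the mollifications of $\Lambda$ \citep[Chapters 1 and 6]{eg15}.

Let $q$ be a probability density on $\R^d$. By \citet{mc95}, there is a convex $\Lambda$ with $(\nabla\Lambda)_\#q=\pi_K$. Replacing $\Lambda$ by $\sup_{y\in K}\{\ip{\cdot}{y}-\Lambda^*(y)\}$, we may assume that $\Lambda$ is finite and has all its subgradients in $K$. We call it a \emph{transport function} for $q$. By \citet[Theorem 4.4]{mc97},
\begin{equation}\label{eq:ma}
q(\theta)=\pi_K(\nabla\Lambda(\theta))\det\nabla^2\Lambda(\theta)\qquad\text{for $q$-almost every }\theta.
\end{equation}

\subsection{Online Linear Optimization}
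In round $t$, a learner plays $x_t$ and then observes $g_t$. Its regret against $u\in\X$ is $\sum_{t=1}^T\ip{g_t}{x_t-u}$.

A \emph{potential} is a function $\Phi\in C^\infty(\R^d)$ such that $\nabla^2\Phi\succ0$, $\nabla\Phi$ takes values in $\X$, and $\Phi^*$ is finite on $\X$. Since $\Phi^*$ is bounded on a neighborhood of $K$, there are $c,C>0$ with
\begin{equation}\label{eq:coercive}
\Phi(\theta)-\ip{\theta}{y}\ge c\|\theta\|-C\qquad\text{for all }\theta\in\R^d,\ y\in K.
\end{equation}
In particular, $\Phi$ is coercive and $\nabla\Phi$ is a diffeomorphism onto $\X$.

Follow-the-regularized-leader plays $x_t=\nabla\Phi_t(\theta_t)$, where $\theta_t=-\sum_{s<t}g_s$ and $\Phi_t$ may depend on the past. Define the stability terms
\begin{equation}\label{eq:stab}
\Delta_t=\Phi_{t+1}(\theta_t-g_t)-\Phi_t(\theta_t)+\ip{g_t}{x_t}.
\end{equation}
Summing them and using Fenchel's inequality gives the standard bound
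\begin{equation}\label{eq:ftrl}
\sum_{t=1}^T\ip{g_t}{x_t-u}\le\Phi_1(0)+\Phi_{T+1}^*(u)+\sum_{t=1}^T\Delta_t.
\end{equation}

\section{From Learners to Samplers}\label{sec:scheme}

\subsection{The Noise Step}
Given a potential $\Phi$, consider the diffusion
\begin{equation}\label{eq:sde}
\dd\vartheta_s=\sqrt2\,\big(\nabla^2\Phi(\vartheta_s)\big)^{-1/2}\dd B_s,\qquad\vartheta_0=\theta,
\end{equation}
with generator $\mathcal{A}f=\operatorname{tr}[(\nabla^2\Phi)^{-1}\nabla^2f]$. It does not explode, because $\Phi$ is coercive and $\mathcal{A}\Phi=d$. For $a>0$, let $N_\Phi^a(\theta)$ be the law of $\vartheta_{aE}$, where $E$ is an independent exponential variable of mean one. This law is absolutely continuous by local ellipticity \citep[Chapter 2]{kry80}. It does not involve $U$.

\subsection{The Sampler}
We insert one noise step into each round of the learner. Starting from $\theta_{\hf}=0$, let
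\begin{equation}\label{eq:scheme}
\theta_t\sim N^1_{\Phi_t}(\theta_{t-\hf}),\qquad x_t=\nabla\Phi_t(\theta_t),\qquad\theta_{t+\hf}=\theta_t-g_t,
\end{equation}
where $g_t$ is the answer of the oracle at $x_t$. We write $\mu_t$ for the law of $x_t$, and keep the definition \eqref{eq:stab} of $\Delta_t$.

\begin{example}[\textsc{Gradient Descent}]
Let $\X=\R^d$ and $\Phi_t=\frac\eta2\|\cdot\|^2$. In the variable $x=\eta\theta$, the scheme \eqref{eq:scheme} is ULA with $\sqrt2\,z_t$ replaced by $\sqrt{2E_t}\,z_t$. This vector has characteristic function $(1+\|k\|^2)^{-1}$, and we call its law the \emph{Laplace law}.
\end{example}

\subsection{Several Particles}
To run $n$ particles, apply \eqref{eq:scheme} to the target $\pi^{\otimes n}$ on $\X^n$. Let $\bar\mu_T$ be the law of a uniformly chosen particle at a uniformly chosen round. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence
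\begin{equation}\label{eq:tensor}
\KL(\bar\mu_T\|\pi)\le\frac1{nT}\sum_{t=1}^T\KL\big(\mathrm{Law}(x_t^1,\dots,x_t^n)\,\|\,\pi^{\otimes n}\big).
\end{equation}

\section{Main Results}\label{sec:main}

We first prove two lemmas about a single round. We then treat adaptive potentials, arbitrary learners and adaptive step sizes.

\subsection{Assumptions}
Let $\F_{t-\hf}$ and $\F_t$ be the information available just before and just after the noise step of round $t$. The randomness of that step is independent of $\F_{t-\hf}$, and $g_t$ is $\F_{t+\hf}$-measurable. A quantity indexed by $t$ is \emph{predictable} if it is $\F_{t-\hf}$-measurable. The following assumptions hold throughout.

\begin{assumption}\label{ass:convex}
The function $U:\X\to\R$ is convex, and $\int_\X e^{-U}<\infty$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
Almost surely, $\E[\|g_t\|\mid\F_t]<\infty$ and $\zeta_t:=\E[g_t\mid\F_t]\in\partial U(x_t)$.
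\end{assumption}

With several particles, Assumption~\ref{ass:oracle} is imposed on each one. The particles may share a minibatch, and batch sizes and control variates may depend on the past.

\subsection{One Round}
For a potential $\Phi$ and a finite convex function $\Lambda$, define almost everywhere
\[
J_{\Phi,\Lambda}=\operatorname{tr}\big[(\nabla^2\Phi)^{-1}\nabla^2\Lambda\big]-d\ \ge\ -d.
\]
Let $p_\Phi=\pi(\nabla\Phi)\det\nabla^2\Phi$ be the density that $\nabla\Phi$ maps to $\pi$.

\begin{lemma}\label{lem:transport}
Let $\Lambda$ be a transport function for $q$, and let $\Phi$ be any potential. For $q$-almost every $\theta$, with $x=\nabla\Phi(\theta)$ and $y=\nabla\Lambda(\theta)$, and for every $\zeta\in\partial U(x)$,
\[
\log\frac{q(\theta)}{p_\Phi(\theta)}\le\ip{\zeta}{x-y}+J_{\Phi,\Lambda}(\theta)+\varepsilon_K.
\]
\end{lemma}

\begin{proof}
Let $A=(\nabla^2\Phi)^{-1/2}\,\nabla^2\Lambda\,(\nabla^2\Phi)^{-1/2}$. By \eqref{eq:ma}, $A$ is positive definite and the left side equals $U(x)-U(y)+\log\det A+\varepsilon_K$. Now use the convexity of $U$ and $\log\det A\le\operatorname{tr}A-d$.
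\end{proof}

The first term on the right is the regret of one round against the moving comparator $y$. The next lemma shows that the noise step pays for the second term.

\begin{lemma}\label{lem:noise}
Let $\Phi$ be a potential, and let $\Lambda$ be a finite convex function with subgradients in $K$. Set $\phi=\Phi-\Lambda$. For every $\theta\in\R^d$ and $a>0$, if $\theta'\sim N^a_\Phi(\theta)$, then
\[
\E\big[\phi(\theta')+a\,J_{\Phi,\Lambda}(\theta')\big]\le\phi(\theta).
\]
\end{lemma}

\begin{proof}
Write $J=J_{\Phi,\Lambda}$. By \eqref{eq:coercive}, $\phi$ is bounded below. Suppose first that $\Lambda$ is smooth. Then $\mathcal{A}\phi=-J$, so $\phi(\vartheta_s)+\int_0^sJ(\vartheta_r)\,\dd r$ is a local martingale. It is bounded below on bounded time intervals, and is therefore a supermartingale. Thus
\[
\E\,\phi(\vartheta_s)+\int_0^s\E\,J(\vartheta_r)\,\dd r\le\phi(\theta).
\]
Integrate against $a^{-1}e^{-s/a}\dd s$. Since $J\ge-d$, we may exchange the integrals, and the second term becomes
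\[
\int_0^\infty e^{-r/a}\,\E\,J(\vartheta_r)\,\dd r=a\,\E\,J(\theta').
\]
In general, apply this to mollifications of $\Lambda$. They are convex with gradients in $K$, they converge uniformly, and their Hessians converge almost everywhere. As $\theta'$ has a density, Fatou's lemma gives the claim.
\end{proof}

The exponential clock matters here. It makes the law of the endpoint, where the gradient is queried, equal to the normalized occupation measure of the path. Moreover, the lemma holds from every starting point, so it can be applied conditionally on any history.

\subsection{Adaptive Potentials}
Write $\delta_t=\E[\Delta_t\mid\F_t]$. For potentials drawn from finite sets, this is well defined in $(-\infty,\infty]$, since potentials are bounded below.

\begin{theorem}\label{thm: geometry}
Run \eqref{eq:scheme} with predictable potentials $\Phi_1,\dots,\Phi_{T+1}$. Suppose that each $\Phi_t$ takes values in a deterministic finite set, which has at most $M$ elements when $t\le T$. Suppose also that $\E\,\delta_t^+<\infty$ for all $t\le T$. Then, for every $K$, there is a random variable $y\sim\pi_K$ on the same probability space such that
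\begin{equation}\label{eq:master}
\frac1T\sum_{t=1}^T\KL(\mu_t\|\pi)\le\frac1T\,\E\bigg[\Phi_1(0)+\Phi^*_{T+1}(y)+\sum_{t=1}^T\delta_t\bigg]+\log M+\varepsilon_K.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:geometry}.
\end{proof}

The bracket is the regret bound \eqref{eq:ftrl}. The set $K$ belongs to the analysis only, and can usually be increased to $\X$. For $n$ particles, we apply the theorem with $K^n$ and use \eqref{eq:tensor}. This divides both the bracket and $\log M$ by $n$, and leaves $\varepsilon_K$ unchanged.

\begin{example}[\textsc{Gradient Descent}]
For $\Phi_t=\frac\eta2\|\cdot\|^2$, we have $M=1$ and $\Delta_t=\frac\eta2\|g_t\|^2$. Letting $K\uparrow\R^d$ gives \eqref{eq:dmm} with the same constants.
\end{example}

\begin{remark}
Some charge for adaptivity is necessary. Take $U(x)=|x|$ on $\R$ with exact gradients, and let $\Phi_t(\theta)=\frac\eta2(\theta-\theta_{t-\hf})^2$. Then $\Delta_t=|x_t|-x_t^2/(2\eta)\le\eta/2$. The variable $\theta_{T+\hf}$ is a sum of centered i.i.d.\ terms, so $\E\,\Phi^*_{T+1}(y)=O(\sqrt T)$. The regret bound per round is therefore at most $\eta/2+o(1)$. However, $x_t=\sqrt{2\eta E_t}\,z_t$ for every $t$, so $\KL(\mu_t\|\pi)\to\infty$ as $\eta\to0$.
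\end{remark}

\subsection{Arbitrary Learners}
We now make no assumption on the form of the learner, and we let its regret depend on the types of gradients that occur. Fix a norm $\|\cdot\|_\circ$ with dual $\|\cdot\|_*$. Fix sets $\G_1,\dots,\G_m$ in the unit ball of $\|\cdot\|_*$, with $0\in\G_b=-\G_b$. A \emph{labelled gradient} is a pair $(g,b)$ with $g\in\G_b$. For instance, the label can record the dyadic scale of $\|g\|_*$, which accommodates regret bounds in terms of $\sum_t\|g_t\|_*^2$. The case $m=1$ covers all bounds that depend on the comparator alone.

\begin{theorem}\label{thm:universal}
Suppose that some deterministic learner satisfies
\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le R(u,k)
\]
for all $u\in\X$ and all sequences of $T$ labelled gradients. Here $k\in\mathbb{N}_0^m$ counts the labels, and $R$ is finite, nonnegative and measurable. Then there is a rule for choosing the potentials in \eqref{eq:scheme}, independent of $U$, with the following property. If the oracle returns labelled gradients, with final counts $k$, then for every $K$ there is $y\sim\pi_K$ such that
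\[
\frac1T\sum_{t=1}^T\KL(\mu_t\|\pi)\le\frac5T\,\E\Big[R(y,k)+2m\|y\|_\circ\log(1+\|y\|_\circ)+3m\Big]+(m-1)\log T+\varepsilon_K.
\]
In particular, \eqref{eq:headline} holds when $m=1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

The terms added to $R$ inside the expectation do not depend on $T$. For $m>1$, the theorem is meant for a learner on $\X^n$, so that \eqref{eq:tensor} divides $(m-1)\log T$ by $n$.

\subsection{Adaptive Step Sizes}
If only a scalar step size is adapted, no entropy term is needed. Let $\X=\R^d$, and run $n\ge1$ particles from $x^i_{\hf}=0$ by
\begin{equation}\label{eq:laplace}
x^i_t=x^i_{t-\hf}+\sqrt{\eta_t}\,\xi^i_t,\qquad x^i_{t+\hf}=x^i_t-\eta_tg^i_t,
\end{equation}
where $\xi_t^i=\sqrt{2E_t}\,z^i_t$. Given weights $w_t\ge0$, set $W=\E\sum_{t\le T}w_t$ and
\[
\bar\mu^w(A)=\frac1{nW}\,\E\sum_{t\le T}\sum_{i\le n}w_t\mathbf{1}_A(x_t^i),\qquad r_t^2=\frac1n\sum_{i}\|x^i_{t-\hf}\|^2,\qquad\gamma_t^2=\frac1n\sum_i\|g^i_t\|^2.
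\]
If $\sum_tw_t$ is deterministic, $\bar\mu^w$ is the law of a random particle at a round chosen with probability proportional to $w_t$.

\begin{theorem}\label{thm:steps}
Let $\eta_t>0$ and $w_t\ge0$ be predictable. Suppose that $a_t=w_t/\eta_t$ is bounded, that $\E[\eta_t+\eta_t^2\gamma_t^2]<\infty$, and that $W>0$. Set $a_{T+1}=0$. Then, for every $\rho>0$,
\begin{equation}\label{eq:steps}
\KL(\bar\mu^w\|\pi)\le\frac1W\,\E\bigg[\sum_{t=2}^{T+1}\Big(\frac{a_t-a_{t-1}}2\,r_t^2+\rho\,|a_t-a_{t-1}|\,r_t\Big)+\frac12\sum_{t=1}^Tw_t\eta_t\gamma_t^2\bigg]+\varepsilon_\rho.
\end{equation}
In particular, for $n=1$, inequality \eqref{eq:shor} holds with the sums taken over $t\le\tau$, for any random $\tau\in\{1,\dots,T\}$ such that $\mathbf{1}\{t\le\tau\}$ is predictable.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

Suppose that $\|g_t\|\le G$ and that the step sizes lie in $[\eta_{\min},\eta_{\max}]$, with $\eta_{\min}>0$. Letting $T\to\infty$ and then $\rho\to\infty$ in \eqref{eq:shor} gives
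\[
\limsup_{T\to\infty}\KL(\bar\mu^\eta\|\pi)\le\eta_{\max}G^2/2,
\]
whatever the rule. For any other noise, the error need not even tend to zero with the step sizes.

\begin{theorem}\label{thm:unique}
Let $\lambda$ be a symmetric, absolutely continuous law on $\R^d$ with covariance $2I$, different from the Laplace law. Run \eqref{eq:laplace} with $n=1$ and $\xi_t\sim\lambda$. There are $c,b_+,b_->0$, depending only on $\lambda$, with the following property. For every target, every bounded oracle and every sufficiently small $s>0$, there is a rule $\eta_t\in\{sb_+,sb_-\}$, depending only on $x_{t-\hf}$, such that
\[
\liminf_{T\to\infty}\mathrm{TV}(\bar\mu^\eta,\pi)\ge c.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

The discrepancy in Theorem~\ref{thm:unique} lives at spatial scale $\sqrt s$. It is therefore compatible with weak convergence results for Gaussian noise.

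\section{Practical Algorithms}\label{sec:algs}
We apply the results to three learners on $\X=\R^d$, using $n$ particles. We will use the elementary inequality
\begin{equation}\label{eq:sum}
\sum_{t\le T}\frac{v_t}{\sqrt{G^2+\sum_{s<t}v_s}}\le2\sqrt{\sum_{t\le T}v_t}\le2\sqrt{G^2+\sum_{t<T}v_t}\qquad\text{for }v_t\in[0,G^2].
\end{equation}

\subsection{Distance over Gradients}
Suppose that $\|g^i_t\|\le G$, and run \eqref{eq:laplace} with
\[
\eta_t=\frac{\bar r_t}{\sqrt{S_t}},\qquad\bar r_t=\max\{r_\varepsilon,r_1,\dots,r_t\},\qquad S_t=G^2+\sum_{s<t}\gamma_s^2,
\]
where $r_\varepsilon>0$. This is the particle-based \textsc{Fuse} schedule of \citet{sn25}, with the current gradient norm replaced by $G$ to make it predictable.

\begin{corollary}\label{cor:fuse}
Let $Q=\max_{t\le T}\bar r_{t+1}/\bar r_t$. For every $n\ge1$ and $\rho>0$,
\[
\KL(\bar\mu_T\|\pi)\le\frac1T\,\E\bigg[\sqrt{S_T}\,\Big(\frac32\bar r_T+2\rho+\rho\,Q\log\frac{\bar r_{T+1}}{r_\varepsilon}\Big)\bigg]+\varepsilon_\rho.
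\]
Moreover, $Q\le2+\max_{t\le T}\big(\frac1n\sum_i\|\xi_t^i\|^2\big)^{1/2}/\sqrt{r_\varepsilon G}$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cors}.
\end{proof}

This has the form of the mean-field bound of \citet{sn25}, with no particle approximation error. As in their bound, the distance travelled appears on the right. A radius $\rho$ of order $\log(2T)\int\|x\|\,\dd\pi$ makes $\varepsilon_\rho\le1/T$.

\subsection{Diagonal Preconditioning}
Suppose that every coordinate of every $g_t^i$ is at most $G$ in absolute value. For each coordinate $j$, set $S_{t,j}=G^2+\frac1n\sum_{s<t}\sum_i(g^i_{s,j})^2$. Let $h_{t,j}$ be the smallest of $G,2G,4G,\dots$ that is at least $\sqrt{S_{t,j}}$. For $r>0$, take $\Phi_t(\theta)=\frac r2\sum_{i,j}(\theta^i_j)^2/h_{t,j}$. The scheme \eqref{eq:scheme} becomes
\[
\theta^i_{t,j}=\theta^i_{t-\hf,j}+\sqrt{2E_th_{t,j}/r}\;z^i_{t,j},\qquad x^i_{t,j}=r\,\theta^i_{t,j}/h_{t,j},\qquad\theta^i_{t+\hf}=\theta^i_t-g^i_t.
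\]

\begin{corollary}\label{cor:adagrad}
With $D_j=(\int x_j^4\,\dd\pi)^{1/4}$,
\[
\KL(\bar\mu_T\|\pi)\le\frac1T\sum_{j=1}^d\Big(r+\frac{D_j^2}r\Big)\sqrt{\E\,S_{T,j}}+\frac{d\log(2+\log_2T)}n.
\]
\end{corollary}

\begin{proof}
Take $\Phi_{T+1}=\Phi_T$. Then $M\le(2+\log_2T)^d$. The potentials are nonincreasing in $t$, so $\Delta_t\le\frac r2\sum_{i,j}(g^i_{t,j})^2/h_{t,j}$. By \eqref{eq:sum}, $\frac1n\sum_t\Delta_t\le r\sum_j\sqrt{S_{T,j}}$. Also $\Phi_{T+1}^*(y)\le\frac1r\sum_{i,j}\sqrt{S_{T,j}}\,(y^i_j)^2$. Apply \eqref{eq:master}, \eqref{eq:tensor} and the Cauchy--Schwarz inequality, and let $K\uparrow\R^d$.
\end{proof}

\subsection{Coin Betting}\label{sec:coin}
We now remove the scale $r$ as well. Partition the coordinates into $B$ blocks, and suppose that each block of each $g_t^i$ has norm at most $G$. Write $\theta_b$ and $g_{t,b}$ for block $b$, concatenated over the particles. With $\beta_j=2^{-j}$, take
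\begin{equation}\label{eq:coin}
\Phi_t(\theta)=n\sum_{b=1}^B\sum_{j\ge1}\beta_j\,(1-\beta_j^2)^{k_{t,b}}\cosh\Big(\frac{\beta_j\|\theta_b\|}{G\sqrt n}\Big).
\end{equation}
The counter $k_{t,b}$ starts at zero. After round $t$, it increases by one with probability $\|g_{t,b}\|^2/(nG^2)$.

\begin{corollary}\label{cor:coin}
Let $\sigma_b^2=\int\|x_b\|^2\dd\pi$, $V_b=\frac1n\E\sum_{t\le T}\|g_{t,b}\|^2$ and $\ell_b=\log(e+16TG\sigma_b)$. There is a universal constant $C$ such that, for all $T$ and $n$,
\[
\KL(\bar\mu_T\|\pi)\le\frac CT\sum_{b=1}^B\Big(\sigma_b\sqrt{V_b\ell_b}+G\sigma_b\ell_b+1\Big)+\frac{B\log T}n.
\]
With the deterministic counters $k_{t,b}=t-1$, the bound holds without its last term and with $V_b$ replaced by $G^2T$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cors}.
\end{proof}

For $B=1$, the leading term is the value of \eqref{eq:dmm} at the best step size in hindsight, up to the square root of a logarithm. For $B=d$, it is the corresponding value for the best diagonal preconditioner.

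\subsection{Discussion}
The samplers of Corollaries~\ref{cor:fuse} and~\ref{cor:adagrad} are explicit, and cost $O(nd)$ operations per round besides the queries. For non-quadratic potentials, including \eqref{eq:coin}, the noise step requires simulating \eqref{eq:sde}, as in \citet{ac21}. This uses no queries, and we do not bound its arithmetic cost. Simulating each step to total variation error $\epsilon$ changes the output law by at most $T\epsilon$ in total variation.

The potentials of Theorem~\ref{thm:universal} come from dynamic programming, so that theorem concerns query complexity. Corollary~\ref{cor:fuse} concerns a predictable schedule with Laplace noise, and does not cover the original Gaussian algorithm.

\section{Conclusions}\label{sec:concl}

\subsection{Summary}
The resemblance between \eqref{eq:dmm} and a regret bound reflects a general reduction from log-concave sampling to online linear optimization. A transport map supplies the comparator, and a diffusion run for an exponential time accounts for the entropy. Adapting the geometry costs at most the entropy of the choice, shared among the particles. Adapting the step size costs only the usual terms from optimization.

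\subsection{Future Work}
We do not know whether the term $(\log M)/n$ can be removed for monotone preconditioners such as AdaGrad. It would also be useful to have a closed-form noise step for coin betting, and to compare these samplers numerically with existing ones.

\begin{thebibliography}{99}

\bibitem[Ahn and Chewi(2021)]{ac21}
Ahn, K. and Chewi, S. (2021). Efficient constrained sampling via the mirror-Langevin algorithm. In \emph{NeurIPS}.

\bibitem[Borell(1974)]{bor74}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12:239--252.

\bibitem[Cai et~al.(2025)]{cai25}
Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. (2025). Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games. Preprint.

\bibitem[Cesa-Bianchi et~al.(2004)]{ccg04}
Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50(9):2050--2057.

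\bibitem[Chen et~al.(2026)]{ccdr26}
Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

\bibitem[Cordero-Erausquin(2002)]{ce02}
Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Archive for Rational Mechanics and Analysis}, 161:257--269.

\bibitem[Duchi et~al.(2011)]{dhs11}
Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12:2121--2159.

\bibitem[Durmus et~al.(2019)]{dmm19}
Durmus, A., Majewski, S., and Miasojedow, B. (2019). Analysis of Langevin Monte Carlo via convex optimization. \emph{Journal of Machine Learning Research}, 20(73):1--46.

\bibitem[Evans and Gariepy(2015)]{eg15}
Evans, L.~C. and Gariepy, R.~F. (2015). \emph{Measure Theory and Fine Properties of Functions}. CRC Press, revised edition.

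\bibitem[Falk et~al.(2026)]{fal26}
Falk, A., Nagler, L., Habring, A., and Pock, T. (2026). Time-inhomogeneous preconditioned Langevin dynamics. arXiv:2605.06091.

\bibitem[Foster et~al.(2018)]{frs18}
Foster, D.~J., Rakhlin, A., and Sridharan, K. (2018). Online learning: sufficient statistics and the Burkholder method. In \emph{COLT}.

\bibitem[Ivgi et~al.(2023)]{ihc23}
Ivgi, M., Hinder, O., and Carmon, Y. (2023). DoG is SGD's best friend: a parameter-free dynamic step size schedule. In \emph{ICML}.

\bibitem[Jansons and Lythe(2000)]{jl00}
Jansons, K.~M. and Lythe, G.~D. (2000). Efficient numerical solution of stochastic differential equations using exponential timestepping. \emph{Journal of Statistical Physics}, 100:1097--1109.

\bibitem[Koolen and van Erven(2015)]{kve15}
Koolen, W.~M. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. In \emph{COLT}.

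\bibitem[Krylov(1980)]{kry80}
Krylov, N.~V. (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Lemaire(2007)]{lem07}
Lemaire, V. (2007). An adaptive scheme for the approximation of dissipative systems. \emph{Stochastic Processes and their Applications}, 117(10):1491--1518.

\bibitem[Li et~al.(2016)]{li16}
Li, C., Chen, C., Carlson, D., and Carin, L. (2016). Preconditioned stochastic gradient Langevin dynamics for deep neural networks. In \emph{AAAI}.

\bibitem[McCann(1995)]{mc95}
McCann, R.~J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80(2):309--323.

\bibitem[McCann(1997)]{mc97}
McCann, R.~J. (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128(1):153--179.

\bibitem[Orabona and P\'al(2016)]{op16}
Orabona, F. and P\'al, D. (2016). Coin betting and parameter-free online learning. In \emph{NIPS}.

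\bibitem[Pinelis(1994)]{pin94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706.

\bibitem[Rakhlin et~al.(2012)]{rss12}
Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: from value to algorithms. In \emph{NIPS}.

\bibitem[Roberts and Rosenthal(2007)]{rr07}
Roberts, G.~O. and Rosenthal, J.~S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{Journal of Applied Probability}, 44(2):458--475.

\bibitem[Russo and Zou(2016)]{rz16}
Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}.

\bibitem[Sahin et~al.(2026)]{sah26}
Sahin, M.~B., Kaya, E.~C., Fazla, A., Sharif, B., and Hashemi, A. (2026). Robust Langevin sampling under state-dependent heavy-tailed noise with applications to LLM fine-tuning. arXiv:2610.12865.

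\bibitem[Sharrock and Nemeth(2023)]{sn23}
Sharrock, L. and Nemeth, C. (2023). Coin sampling: gradient-based Bayesian inference without learning rates. In \emph{ICML}.

\bibitem[Sharrock and Nemeth(2025)]{sn25}
Sharrock, L. and Nemeth, C. (2025). Tuning-free sampling via optimization on the space of probability measures. arXiv:2510.25315.

\bibitem[Srebro et~al.(2011)]{sst11}
Srebro, N., Sridharan, K., and Tewari, A. (2011). On the universality of online mirror descent. In \emph{NIPS}.

\bibitem[Wibisono(2018)]{wib18}
Wibisono, A. (2018). Sampling as optimization in the space of measures: the Langevin dynamics as a composite optimization problem. In \emph{COLT}.

\end{thebibliography}

\appendix

\section{Additional Proofs}\label{app:proofs}

\subsection{Adaptive Potentials}\label{app:geometry}

\begin{proof}[Proof of Theorem~\ref{thm: geometry}]
Let $q_t$ be the unconditional density of $\theta_t$, and let $\Lambda_t$ be a transport function for $q_t$. These objects are deterministic. Set $y_t=\nabla\Lambda_t(\theta_t)$ and $y_0=y_1$, so that every $y_t$ has law $\pi_K$. Define
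\[
A_t=\Phi_t(\theta_{t-\hf})-\ip{\theta_{t-\hf}}{y_{t-1}},\qquad A'_t=\Phi_t(\theta_t)-\ip{\theta_t}{y_t},\qquad J_t=J_{\Phi_t,\Lambda_t}(\theta_t).
\]
There are finitely many potentials, so \eqref{eq:coercive} holds for all of them with common constants. The variable $A_1=\Phi_1(0)$ is integrable. Suppose inductively that $A_t$ is integrable. By \eqref{eq:coercive}, so are $\theta_{t-\hf}$ and $\Phi_t(\theta_{t-\hf})$.

\emph{Noise step.} Lemma~\ref{lem:noise}, applied conditionally on $\F_{t-\hf}$, gives
\begin{equation}\label{eq:p1}
\E\big[\Phi_t(\theta_t)-\Lambda_t(\theta_t)+J_t\big]\le\E\big[\Phi_t(\theta_{t-\hf})-\Lambda_t(\theta_{t-\hf})\big]<\infty.
\end{equation}
By \eqref{eq:coercive} and $J_t\ge-d$, the variables $\theta_t$, $\Phi_t(\theta_t)$ and $J_t$ are integrable. The Fenchel relations read
\[
\Lambda_t(\theta_t)+\Lambda_t^*(y_t)=\ip{\theta_t}{y_t},\qquad\Lambda_t(\theta_{t-\hf})+\Lambda_t^*(y_{t-1})\ge\ip{\theta_{t-\hf}}{y_{t-1}}.
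\]
The first shows that $\Lambda_t^*$ is $\pi_K$-integrable. Subtracting $\int\Lambda_t^*\,\dd\pi_K$ from both sides of \eqref{eq:p1}, we obtain
\begin{equation}\label{eq:p2}
\E[A'_t+J_t]\le\E A_t.
\end{equation}

\emph{Gradient step.} By \eqref{eq:stab}, $A_{t+1}+\ip{g_t}{x_t-y_t}=A'_t+\Delta_t$. Conditioning on $\F_t$ gives
\begin{equation}\label{eq:p3}
\E[A_{t+1}\mid\F_t]+\ip{\zeta_t}{x_t-y_t}=A'_t+\delta_t.
\end{equation}
Both terms on the left are bounded below, the second by $\inf U-\max_KU$. The right side has an integrable positive part. Hence all the terms are integrable, which continues the induction. Combining \eqref{eq:p2}, \eqref{eq:p3} and Lemma~\ref{lem:transport},
\begin{equation}\label{eq:p4}
\E\log\frac{q_t(\theta_t)}{p_{\Phi_t}(\theta_t)}\le\E[A_t-A_{t+1}+\delta_t]+\varepsilon_K.
\end{equation}

\emph{Cost of adaptation.} Let $\Phi^{(j)}$ be the values that $\Phi_t$ takes with positive probability $\alpha_j$. Let $q^{(j)}$ be the conditional density of $\theta_t$ given $\Phi_t=\Phi^{(j)}$. Since $q_t\ge\alpha_jq^{(j)}$, the left side of \eqref{eq:p4} is at least
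\[
\sum_j\alpha_j\KL\big(q^{(j)}\|p_{\Phi^{(j)}}\big)+\sum_j\alpha_j\log\alpha_j\ \ge\ \KL(\mu_t\|\pi)-\log M.
\]
Here we used that the diffeomorphism $\nabla\Phi^{(j)}$ maps $q^{(j)}$ to the conditional law of $x_t$ and maps $p_{\Phi^{(j)}}$ to $\pi$, together with the convexity of relative entropy.

Finally, sum \eqref{eq:p4} over $t$ and use $A_{T+1}\ge-\Phi^*_{T+1}(y_T)$. This proves the theorem with $y=y_T$.
\end{proof}

\subsection{Arbitrary Learners}\label{app:universal}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We construct potentials for which $\Delta_t\le0$.

\emph{Step 1: backward induction.} Let $\Xi(u)=2m\|u\|_\circ\log(1+\|u\|_\circ)$. Using $\log v\le v/e$, we have
\begin{equation}\label{eq:xi}
\ip{\theta}{u}-\Xi(u)\le2m\|u\|_\circ\log\frac{e^{\|\theta\|_*/(2m)}}{1+\|u\|_\circ}\le m\,e^{\|\theta\|_*/(2m)}.
\end{equation}
For $k\in\mathbb{Z}^m$, let $k^\pm$ be its positive and negative parts, and let $|\cdot|$ be the $\ell_1$ norm. Call $k$ a \emph{state} if $|k^+|\le T$. Call a state \emph{terminal} if $\sum_bk_b=T$, which forces $k\ge0$. Every other state has at least one successor $k+e_b$ that is a state. By induction on $T-\sum_bk_b$, define
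\[
F(\theta,k)=\begin{cases}\sup_{u\in\X}\big\{\ip{\theta}{u}-R(u,k)-\Xi(u)\big\},&k\text{ terminal},\\[1mm]
\max_b\,\sup_{g\in\G_b}\hf\big[F(\theta+g,k+e_b)+F(\theta-g,k+e_b)\big],&\text{otherwise},\end{cases}
\]
where the maximum is over those $b$ for which $k+e_b$ is a state. Taking $g=0$ shows that $F$ is nonincreasing in $k$. By induction, $F(\cdot,k)$ is convex and satisfies
\begin{equation}\label{eq:range}
F(\theta+v,k)\le F(\theta,k)+\sup_{u\in\X}\ip{v}{u}\qquad\text{for all }\theta,v.
\end{equation}

\emph{Step 2: an upper bound.} Consider a labelled history $(g_s)$ with counts $k^+$, and let $(x_s)$ be the plays of the learner on it. We claim that, for all $\theta$,
\begin{equation}\label{eq:claim}
F\Big(\theta-\sum_sg_s,\,k\Big)\le m\exp\Big(\frac{\|\theta\|_*+|k^-|}{2m}\Big)-\sum_s\ip{g_s}{x_s}.
\end{equation}
For terminal $k$, this is the sum of \eqref{eq:xi} and the regret bound. Otherwise, fix a successor $k+e_b$ and $g\in\G_b$, and assume the claim for that successor.
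\begin{itemize}
\item If $k_b<0$, apply it with the same history and with $\theta\pm g$ in place of $\theta$. The norm increases by at most one, and $|k^-|$ decreases by one.
\item If $k_b\ge0$, apply it to the two histories extended by $(\pm g,b)$. The next play of the learner is the same in both, so the two new terms cancel on averaging.
\end{itemize}
This proves \eqref{eq:claim}. A history of zero gradients then gives
\begin{equation}\label{eq:upper}
F(\theta,k)\le m\exp\Big(\frac{\|\theta\|_*+|k^-|}{2m}\Big).
\end{equation}

\emph{Step 3: averaging.} Let $L_1,\dots,L_m$ be independent with $\mathbb{P}(L_b=j)=2^{-j-1}$ for $j\ge0$, and let $z$ be an independent standard Gaussian vector. For a state $k\ge0$ and $\varsigma>0$, set
\[
\Psi(\theta,k)=\E\,F(\theta+\varsigma z,\,k-L).
\]
By Jensen's inequality, $\E\,e^{|L|/(2m)}\le\E\,e^{L_1/2}=(2-\sqrt e)^{-1}<3$. So \eqref{eq:upper} shows that $\Psi$ is finite, and we fix $\varsigma$ small enough that $\Psi(0,0)\le3m$. Monotonicity and Jensen's inequality give $\Psi(\cdot,k)\ge F(\cdot,k')$ for every terminal $k'\ge k$. Therefore
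\begin{equation}\label{eq:conj}
\Psi(\cdot,k)^*(u)\le R(u,k')+\Xi(u)\qquad\text{for all }u\in\X.
\end{equation}

We check that $\Psi(\cdot,k)$ is a potential. It is smooth, being the Gaussian convolution of a convex function of at most exponential growth. By \eqref{eq:conj}, it is coercive. If its Hessian vanished in some direction at one point, the convolved function would be affine along that direction, contradicting coercivity. By \eqref{eq:range}, its gradient lies in the closure of $\X$. The gradient is an open map, so its values lie in $\X$.

\emph{Step 4: playing the gradient.} Let $k\ge0$ with $|k|<T$, and let $g\in\G_b$. Write $D(v,k')=F(v,k')-F(v,k'+e_b)\ge0$. The recursion at the state $k-L-e_b$ gives
\[
F(v+g,k-L)+F(v-g,k-L)-2F(v,k-L)\le2D(v,k-L-e_b).
\]
Since $\mathbb{P}(L=j)=2\,\mathbb{P}(L=j+e_b)$ for $j\ge0$, we have $\E\,D(v,k-L-e_b)\le2\,\E\,D(v,k-L)$. Hence, for all $v$,
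\begin{equation}\label{eq:second}
\Psi(v+g,k)+\Psi(v-g,k)-2\Psi(v,k)\le4\big[\Psi(v,k)-\Psi(v,k+e_b)\big].
\end{equation}
Fix $\theta$ and put $v=\theta-g/5$. The function
\[
\psi(s)=\Psi(v+sg,k)-\Psi(v,k)-s\ip{g}{\nabla\Psi(v,k)}
\]
is convex and nonnegative, so $\psi'(\tfrac15)\le\tfrac54\psi(1)$. It follows that
\begin{align*}
\Psi(v,k)-\Psi(\theta,k)+\tfrac15\ip{g}{\nabla\Psi(\theta,k)}
&=\tfrac15\psi'(\tfrac15)-\psi(\tfrac15)\\
&\le\tfrac14\big[\psi(1)+\psi(-1)\big]\le\Psi(v,k)-\Psi(v,k+e_b),
\end{align*}
where the last step is \eqref{eq:second}. Equivalently,
\begin{equation}\label{eq:play}
\Psi(\theta-g/5,k+e_b)-\Psi(\theta,k)+\tfrac15\ip{g}{\nabla\Psi(\theta,k)}\le0.
\end{equation}

\emph{Step 5: conclusion.} Let $k_t$ count the labels seen before round $t$, and take $\Phi_t(\theta)=5\Psi(\theta/5,k_t)$. Then $\Delta_t\le0$ by \eqref{eq:play}, and $\Phi_1(0)\le15m$. By \eqref{eq:conj}, $\Phi^*_{T+1}\le5R(\cdot,k_{T+1})+5\Xi$ on $\X$. For each $t\le T$, the vector $k_t$ takes at most $T^{m-1}$ values. Theorem~\ref{thm: geometry} now gives the stated bound. For $m=1$, let $K\uparrow\X$ and use the convexity of relative entropy to obtain \eqref{eq:headline}.
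\end{proof}

\subsection{Adaptive Step Sizes}\label{app:steps}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
The measure $\bar\mu^w$ is absolutely continuous. Let $\Lambda$ be a transport function for it, with $K$ the centered ball of radius $\rho$ and $\Lambda(0)=0$. We use this one function in every round. Take $\Phi=\hf\|\cdot\|^2$, so that $p_\Phi=\pi$, and write $\phi=\Phi-\Lambda$ and $J=J_{\Phi,\Lambda}$. Then
\begin{equation}\label{eq:phi}
\big|\phi(x)-\tfrac12\|x\|^2\big|\le\rho\|x\|.
\end{equation}
The moment assumption makes all the iterates square integrable.

Fix a particle and drop its index. Given $\F_{t-\hf}$, the point $x_t$ has law $N_\Phi^{\eta_t}(x_{t-\hf})$. Since $a_t\ge0$ is predictable, Lemma~\ref{lem:noise} gives
\[
\E\big[a_t\phi(x_t)+w_tJ(x_t)\big]\le\E\big[a_t\phi(x_{t-\hf})\big].
\]
Let $y_t=\nabla\Lambda(x_t)$. The convexity of $\Lambda$ gives
\[
\phi(x_{t+\hf})\le\phi(x_t)-\eta_t\ip{g_t}{x_t-y_t}+\tfrac12\eta_t^2\|g_t\|^2.
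\]
Multiply this by $a_t$, take expectations and add the two inequalities. By Assumption~\ref{ass:oracle},
\[
\E\Big[w_t\big(\ip{\zeta_t}{x_t-y_t}+J(x_t)\big)\Big]\le\E\Big[a_t\big(\phi(x_{t-\hf})-\phi(x_{t+\hf})\big)+\tfrac12w_t\eta_t\|g_t\|^2\Big].
\]
Lemma~\ref{lem:transport} holds $\bar\mu^w$-almost everywhere, so it holds at $x_t$ almost surely on $\{w_t>0\}$. Sum over $t$ and average over the particles. By the definition of $\bar\mu^w$, the left side is then at least $W\big(\KL(\bar\mu^w\|\pi)-\varepsilon_\rho\big)$.

For the right side, let $\phi_t=\frac1n\sum_i\phi(x^i_{t-\hf})$. Since $\phi_1=0$ and $a_{T+1}=0$,
\[
\sum_{t=1}^Ta_t(\phi_t-\phi_{t+1})=\sum_{t=2}^{T+1}(a_t-a_{t-1})\phi_t.
\]
By \eqref{eq:phi}, $|\phi_t-\hf r_t^2|\le\rho r_t$, and \eqref{eq:steps} follows.

For the last claim, take $w_t=\eta_t\mathbf{1}\{t\le\tau\}$. The first sum in \eqref{eq:steps} reduces to $\rho r_{\tau+1}-\hf r_{\tau+1}^2\le\hf\rho^2$.
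\end{proof}

\subsection{Uniqueness of the Laplace Law}\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $\chi$ be the characteristic function of $\lambda$. It is real, and $|\chi(k)|<1$ for $k\ne0$. For a unit vector $e$ and $b>0$, define
\[
H_e(b)=\frac{b\,\chi(\sqrt b\,e)}{1-\chi(\sqrt b\,e)}.
\]
The covariance is $2I$, so $H_e(b)\to1$ as $b\to0$. If every $H_e$ were constant, we would have $\chi(k)=(1+\|k\|^2)^{-1}$, which is excluded. Hence there are $e$, $b_\pm$ and $A\in\R$ with $H_e(b_-)<A<H_e(b_+)$. Set
\[
\chi_\pm=\chi(\sqrt{b_\pm}\,e),\qquad\kappa_\pm=b_\pm\chi_\pm-A(1-\chi_\pm).
\]
Then $\kappa_-<0<\kappa_+$. Define the positive constants
\[
\kappa=\min_\pm|\kappa_\pm|,\qquad\bar b=\max_\pm b_\pm,\qquad\omega=\tfrac12\Big(1-\max_\pm\big|\chi(2\sqrt{b_\pm}\,e)\big|\Big).
\]

Let $f(x)=\cos(\ip{e}{x}/\sqrt s)$. Take $\eta_t=sb_t$, where $b_t=b_+$ if $f(x_{t-\hf})\ge0$ and $b_t=b_-$ otherwise. By the symmetry of $\lambda$, we have $\E[f(x_t)\mid\F_{t-\hf}]=\chi_\pm f(x_{t-\hf})$, with the sign chosen by the rule. Therefore
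\begin{equation}\label{eq:u1}
\E\big[b_tf(x_t)+A\big(f(x_t)-f(x_{t-\hf})\big)\big]\ge\kappa\,\E|f(x_{t-\hf})|.
\end{equation}
If $G$ bounds the oracle, then $|f(x_{t+\hf})-f(x_t)|\le\epsilon:=\sqrt s\,\bar bG$. The identity $\cos^2v=\hf(1+\cos2v)$ gives $\E|f(x_t)|\ge\E f(x_t)^2\ge\omega$. Since also $f(x_{\hf})=1$, we have $\E|f(x_{t-\hf})|\ge\omega-\epsilon$ for all $t$. Summing \eqref{eq:u1},
\[
\E\sum_{t=1}^Tb_tf(x_t)\ge\kappa(\omega-\epsilon)T-|A|(2+\epsilon T).
\]
For small $s$, this yields $\liminf_T\int f\,\dd\bar\mu^\eta\ge\kappa\omega/(2\bar b)$. By the Riemann--Lebesgue lemma, $\int f\,\dd\pi\to0$ as $s\to0$. Since $|f|\le1$, the theorem holds with $c=\kappa\omega/(8\bar b)$.
\end{proof}

\subsection{Practical Algorithms}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:fuse}]
Let $\bar\xi_t^2=\frac1n\sum_i\|\xi_t^i\|^2$. The triangle inequality gives
\[
r_{t+1}\le r_t+\eta_t\gamma_t+\sqrt{\eta_t}\,\bar\xi_t\le\bar r_t\big(2+\bar\xi_t/\sqrt{r_\varepsilon G}\big).
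\]
This proves the bound on $Q$, and shows that $\eta_t$ has moments of all orders. Take $w_t=1$. Then $a_t=\sqrt{S_t}/\bar r_t\le G\sqrt T/r_\varepsilon$, so Theorem~\ref{thm:steps} applies.

Write $Q_t=\bar r_t/\bar r_{t-1}$. For $2\le t\le T$,
\[
a_t-a_{t-1}=\frac{\sqrt{S_t}-\sqrt{S_{t-1}}}{\bar r_t}-\frac{\sqrt{S_{t-1}}\,(Q_t-1)}{\bar r_t}.
\]
The corresponding terms of \eqref{eq:steps} therefore sum to at most
\[
\sqrt{S_T}\Big(\tfrac12\bar r_T+\rho+\rho\sum_{t=2}^T(Q_t-1)\Big).
\]
The term $t=T+1$ is at most $\rho\sqrt{S_T}\,Q_{T+1}$. By \eqref{eq:sum}, $\hf\sum_t\eta_t\gamma_t^2\le\bar r_T\sqrt{S_T}$. Add these three bounds and use $Q_t-1\le Q\log Q_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coin}]
\emph{Stability.} The function $f(\theta)=\cosh\|\theta\|$ is smooth and satisfies $0\prec\nabla^2f\preceq fI$. It is also superlinear, so \eqref{eq:coin} is a potential. If $\|v\|\le\hf$, then $f\le2f(\theta-v)$ on the segment from $\theta$ to $\theta-v$. Taylor's formula gives
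\[
(1-\|v\|^2)f(\theta-v)\le f(\theta)-\ip{v}{\nabla f(\theta)}.
\]
Apply this to each term of \eqref{eq:coin}, with $v=\beta_jg_{t,b}/(G\sqrt n)$. Given $\F_t$ and $g_t$, the random counter multiplies that term by a factor of mean $1-\|v\|^2$. The deterministic counter multiplies it by $1-\beta_j^2\le1-\|v\|^2$. In both cases $\delta_t\le0$. Also $\Phi_1(0)=nB$. We have $M\le T^B$ for random counters and $M=1$ for deterministic ones.

\emph{The conjugate.} The function $\Phi^*_{T+1}(y)$ is a sum over blocks. Fix a block $b$, and write
\[
k=k_{T+1,b},\qquad\bar y=\|y_b\|/\sqrt n,\qquad a=G\bar y,\qquad\ell=\log(e+16Ta).
\]
Keep one term $\beta=\beta_j$ of the series, and use $1-\beta^2\ge e^{-2\beta^2}$. The contribution of the block to $\frac1n\Phi^*_{T+1}(y)$ is then at most
\[
\sup_{s\ge0}\Big\{as-\frac\beta2e^{\beta s-2\beta^2k}\Big\}\le\frac a\beta\max\Big\{\log\frac{2a}{\beta^2},0\Big\}+2a\beta k.
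\]
Choose the largest $\beta_j$ that is at most $\sqrt{\ell/(k+1)}$. Then $1/\beta\le2\max\{1,\sqrt{(k+1)/\ell}\}$, and so $2a/\beta^2\le8a(k+1)\le16Ta$. The contribution is therefore at most $4a(\ell+\sqrt{k\ell})$.

\emph{Expectations.} We have $\ell\le\ell_b(1+\bar y/\sigma_b)$. Take $K$ with $\pi(K)\ge\hf$, and $y\sim\pi_K^{\otimes n}$. Jensen's inequality and the comparability of moments give $\E\,\bar y^p\le C\sigma_b^p$ for $p=1,2,3$. Hence $\E[a\ell]\le CG\sigma_b\ell_b$. By the Cauchy--Schwarz inequality,
\[
\E\big[a\sqrt{k\ell}\big]\le\sqrt{G^2\,\E k}\,\sqrt{\E[\bar y^2\ell]}\le C\sigma_b\sqrt{\ell_b\,G^2\,\E k}.
\]
Finally, $G^2\,\E k$ equals $V_b$ for random counters and $G^2T$ for deterministic ones. Apply \eqref{eq:master} and \eqref{eq:tensor}, and let $K\uparrow\R^d$.
\end{proof}

\end{document}
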